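# Fair Division with Predetermined Sharing: Choosing the Shared Objects from Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goods can always be divided among $n$ agents with additive valuations in a proportional, an envy-free or an equitable way by sharing at most $n-1$ of them. The known proofs need the numeric valuations to decide *which* objects are shared. We ask whether these objects can be named in advance, knowing only how each agent ranks the single objects. The chosen set must support an exactly fair allocation for all non-negative additive valuations consistent with the rankings.

For proportionality $n-1$ objects suffice, and for equitability $n$ objects suffice; both bounds are optimal. For consensus, every object may be needed. For envy-freeness, $\lfloor 5n/3\rfloor$ objects suffice and $\lfloor 3n/2\rfloor-2$ may be needed. All our guarantees survive the withdrawal of any objects outside the chosen set. Under this stronger requirement, envy-freeness may need $\lfloor 5n/3\rfloor-2$ objects, so our upper bound is optimal up to two objects.

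## 1. Introduction

An executor has to divide an estate among several heirs. Exact fairness will require joint ownership of a few assets, and this takes preparation: a plot must be surveyed, a shop incorporated, a house converted into flats. The executor would like to start early and to prepare few assets. At this stage the heirs can rank the assets, but they cannot yet put numbers on them.

Bismuth, Bliznets and Segal-Halevi (2024) study *how many* objects must be shared under four fairness notions. In the worst case the answer is $n-1$ for proportionality, envy-freeness and equitability, and $n(n-1)$ for consensus. These bounds do not tell the executor what to prepare.

For example, let Bob value three objects at $(40,35,25)$. The Adjusted Winner procedure shares the first object if Alice's values are $(70,20,10)$, the second if they are $(50,30,20)$, and the third if they are $(50,26,24)$. The rankings are the same in all three cases. This leads to the following question.

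> (\*) *Given only the rankings of $n$ agents over $m$ objects, how small a set $T$ can we choose so that, whatever the consistent valuations are, some fair allocation shares only objects of $T$?*

We also study a *robust* variant, in which any objects outside $T$ may leave the estate before the division, for instance to pay its debts. Throughout, valuations are additive and non-negative, and all objects that remain must be allocated. **Section 3** gives the definitions.

**Section 4** shows that for proportionality, deciding early costs nothing in the worst case. Let $n-1$ of the agents pick one object each, in any order. Sharing the picked objects is always enough. The proof also shows that if envy can be eliminated by hiding some goods, then exact proportionality can be attained by sharing those same goods.

**Section 5** shows that equitability costs exactly one more object, and that no bound in terms of $n$ exists for consensus.

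**Section 6** contains our main result, on envy-freeness. Here deciding early has a price that is linear in $n$. In the robust variant the worst-case answer is $5n/3-O(1)$. The lower bound comes from Condorcet cycles. The upper bound combines a strengthening of the "one dollar each" theorem with a fixed-point construction. Without robustness we do not determine the leading constant; we prove that it lies between $3/2$ and $5/3$.

**Section 7** treats running times. Table 1 summarizes the bounds.

| Fairness | Valuations known (previous work) | Rankings only | Rankings only, robust |
|---|---|---|---|
| PROP | $n-1$ | $n-1$ [Theorem 1] | $n-1$ [Theorem 1] |
| EQ | $n-1$ | $n$ [Theorem 2] | $n$ [Theorem 2] |
| CONS | $n(n-1)$ | all $m$ [Theorem 3] | all $m$ [Theorem 3] |
| EF | $n-1$ | $\lfloor 3n/2\rfloor-2$ to $\lfloor 5n/3\rfloor$ [Theorem 4] | $\lfloor 5n/3\rfloor-2$ to $\lfloor 5n/3\rfloor$ [Theorem 4] |

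*Table 1. Worst-case number of objects that must be made shareable, for $n\ge2$ agents.*

## 2. Related work

### 2.1 Bounded sharing

Adjusted Winner (Brams and Taylor 1996) shares at most one object between two agents. Bounds for more agents appear in Wilson (1998), Sandomirskiy and Segal-Halevi (2022) and Goldberg et al. (2022). Bismuth et al. (2024) derive them all by linear programming. When valuations are identical, one may always share the most valuable objects (Bismuth et al. 2022). Question (\*) asks what remains of this ordinal rule when the agents disagree. We know of no earlier treatment of it.

In the mixed-goods model of Bei et al. (2021), the divisible goods are given and fairness is relaxed. Aziz et al. (2015) study allocations that are fair for all valuations consistent with given rankings. We fix only the set $T$ from the rankings, and let the allocation depend on the values.

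### 2.2 Subsidies and hidden goods

Following Halpern and Shah (2019), Brustle et al. (2020) proved that if all values are at most $1$, then a subsidy of at most $1$ per agent, and $n-1$ in total, eliminates envy. Using the union of the agents' top $n-1$ objects as money, this answers (\*) for envy-freeness with $n(n-1)$ objects. Our Lemma 5 runs their algorithm under a weaker hypothesis.

The closest work is by Luan, Li and Bei (2026), who convert goods into divisible ones at a possible loss of value. Without loss they convert $n$ goods, selected by an assignment problem on the numeric values, and use them to pay the subsidies of Brustle et al. The conversion step in our Lemma 6 follows their Lemma 8. Theorem 4 shows that, for $n\geq 6$, no selection from rankings can achieve their bound of $n$.

Hosseini et al. (2020) introduced envy-freeness with hidden goods and observed that round-robin needs to hide only $n-1$ goods. They suggested exploring the connection with sharing, and Corollary 1 provides one.

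### 2.3 Ordinal tools

We use the simultaneous eating procedure of Bogomolnaia and Moulin (2001). The condition we impose on $T$ resembles local stability of committees (Aziz et al. 2017). The pairing step in the Appendix is modeled on stable partitions and fractional stable matchings for roommates (Tan 1991, Aharoni and Fleiner 2003). Our proofs do not rely on results from these papers.

## 3. Preliminaries

### 3.1 Allocations and fairness

There are $n\geq2$ agents and $m$ objects. Agent $i$ has value $v_{i,o}\ge0$ for object $o$, and total value $V_i=\sum_o v_{i,o}$. A *bundle* is a vector $\mathbf x\in[0,1]^m$, with utility $u_i(\mathbf x)=\sum_o v_{i,o}x_o$. We identify a set $A$ of objects with its indicator bundle $\mathbf 1_A$, and write $y^+=\max\{y,0\}$.

An *allocation* consists of bundles $\mathbf z_1,\dots,\mathbf z_n$ that sum to $\mathbf 1_{[m]}$. An object is *shared* if no agent receives all of it. The number of *sharings* is $\sum_o(|\{i:z_{i,o}>0\}|-1)$. A *partial allocation of $T$* consists of $n$ bundles whose sum is at most $\mathbf 1_T$. An allocation is:

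- *proportional* (PROP) if $u_i(\mathbf z_i)\ge V_i/n$ for all $i$;
- *envy-free* (EF) if $u_i(\mathbf z_i)\ge u_i(\mathbf z_j)$ for all $i,j$;
- *equitable* (EQ) if $u_i(\mathbf z_i)=u_j(\mathbf z_j)$ for all $i,j$;
- a *consensus* allocation (CONS) if $u_i(\mathbf z_j)=V_i/n$ for all $i,j$.

### 3.2 Sufficient sets

A *profile* gives each agent $i$ a strict ranking $\succ_i$ of the objects. Valuations are *consistent* with the profile if $o\succ_i o'$ implies $v_{i,o}\ge v_{i,o'}$.

**Definition 1.** Fix a profile and a fairness notion F.

(a) A set $T\subseteq[m]$ is *F-sufficient* if, for all consistent valuations, there is an F allocation whose shared objects all lie in $T$.

(b) It is *robustly F-sufficient* if, for every $M$ with $T\subseteq M\subseteq[m]$, it is F-sufficient for the profile restricted to $M$.

Let $D_F(n)$ be the least $k$ such that every profile with $n$ agents, on any number of objects, has an F-sufficient set of size at most $k$. Define $D^*_F(n)$ in the same way for robustly sufficient sets. Clearly $D_F(n)\le D_F^*(n)$.

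Allowing ties and zeros in the valuations does not affect these numbers.

**Lemma 1.** *In Definition 1, it is enough to consider consistent valuations that are positive and have no ties.*

*Proof.* Such valuations are dense among the consistent ones. The allocations that share only objects of $T$ form a compact set, and each fairness condition is preserved under limits. ∎

To count sharings we use the following known fact.

**Lemma 2** (Bismuth et al. 2024, generalizing Wilson 1998). *For every allocation, there is one with at most $n$ sharings that gives each agent the same utility, and one with at most $n-1$ sharings that gives each agent at least that utility.*

## 4. Proportionality

We call the parts of a partition of $[m]\setminus T$ into $n$ sets *lots*; a lot may be empty. The next lemma says that $T$ supports proportionality whenever it can raise every agent to the value of her favorite lot.

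**Lemma 3.** *Suppose there are lots $A_1,\dots,A_n$ and a partial allocation $\mathbf x$ of $T$ such that*
$$u_i(A_i)+u_i(\mathbf x_i)\ \ge\ \max_j u_i(A_j)\qquad\text{for all } i. \tag{1}$$
*Then there is a proportional allocation in which each agent receives one whole lot and a part of $T$.*

*Proof.* Consider all ways to assign the given lots to the agents, one each, and to choose $\mathbf x$ so that (1) holds. By compactness, one of them minimizes the total amount $\sum_{i,o}x_{i,o}$. Fix it, and renumber the lots so that agent $i$ holds $A_i$.

Let $e_{ij}=u_i(A_j)-u_i(A_i)$. If $e_{ij}>0$, put
$$\mathbf y_{ij}=\frac{e_{ij}}{u_i(\mathbf x_i)}\,\mathbf x_i,$$
and otherwise put $\mathbf y_{ij}=\mathbf 0$. By (1), this is well defined and $\mathbf y_{ij}\le\mathbf x_i$.

*Step 1.* We claim that
$$e_{ij}>0\quad\Longrightarrow\quad u_j(\mathbf y_{ij})\le -e_{ji}. \tag{2}$$
If not, then $u_j(A_i)+\alpha\, u_j(\mathbf y_{ij})\ge u_j(A_j)$ for some $\alpha\in[0,1)$. Let $i$ and $j$ exchange lots, remove $\mathbf y_{ij}$ from $\mathbf x_i$, and add $\alpha\mathbf y_{ij}$ to $\mathbf x_j$. Neither agent loses utility, so (1) still holds. The total amount decreases, a contradiction.

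*Step 2.* By (2), $e_{ij}$ and $e_{ji}$ are never both positive. It follows that
$$u_i(\mathbf y_{ij})-u_i(\mathbf y_{ji})\ge e_{ij}\qquad\text{for all } i,j.$$
Indeed, this is an equality if $e_{ij}>0$, it is (2) if $e_{ji}>0$, and it reads $0\ge e_{ij}$ otherwise. Now define
$$\mathbf z_i=\mathbf 1_{A_i}+\frac1n\Big(\mathbf 1_T+\sum_j\mathbf y_{ij}-\sum_j\mathbf y_{ji}\Big).$$
These bundles are non-negative, because $\sum_j\mathbf y_{ji}\le\sum_j\mathbf x_j\le\mathbf 1_T$, and they sum to $\mathbf 1_{[m]}$. Finally,
$$u_i(\mathbf z_i)\ge u_i(A_i)+\frac1n\Big(u_i(T)+\sum_je_{ij}\Big)=\frac{V_i}{n}. \qquad ∎$$

Let agents $1,2,\dots,n$, in this order, each pick their best remaining object, as long as objects remain. Denote the pick of agent $i$ by $g_i$.

**Theorem 1.** *The set $T$ of the first $n-1$ picks is robustly PROP-sufficient, and the allocation can be chosen with at most $n-1$ sharings. Moreover, $D_{PROP}(n)=D^*_{PROP}(n)=n-1$.*

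*Proof.* If $T$ contains all objects, split them equally. Otherwise, after any withdrawals, form lots from the objects outside $T$ by round-robin in the order $n,1,\dots,n-1$. Put $\mathbf x_i=\mathbf 1_{\{g_i\}}$ for $i<n$, and $\mathbf x_n=\mathbf 0$.

Agent $n$ picks first in every round, so she satisfies (1). An agent $i<n$ prefers $g_i$ to the first object of any lot, and prefers the $k$-th object of her own lot to the $(k+1)$-th object of any lot. So she satisfies (1) too, and Lemma 3 applies. Applying Lemma 2 to the objects of $T$ alone reduces the number of sharings to $n-1$.

For the lower bound, take $n-1$ objects that everyone values at $1$. Every agent must get utility $(n-1)/n<1$, so all objects are shared. ∎

The lots in this proof also depend only on the rankings. Each agent therefore needs to report just $2n-1$ numbers: her values for the $n$ lots and for the objects of $T$.

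An allocation $B_1,\dots,B_n$ of whole objects is *envy-free after hiding $T$* if $u_i(B_i)\ge u_i(B_j\setminus T)$ for all $i,j$ (Hosseini et al. 2020). Lemma 3, with $A_i=B_i\setminus T$ and $\mathbf x_i=\mathbf 1_{B_i\cap T}$, gives:

**Corollary 1.** *If some allocation is envy-free after hiding $T$, then some proportional allocation shares only objects of $T$.*

## 5. Equitability and Consensus

**Theorem 2.** *The set $T$ of the first $n$ picks is robustly EQ-sufficient, and the allocation can be chosen with at most $n$ sharings. Moreover, $D_{EQ}(n)=D^*_{EQ}(n)=n$. The lower bound holds even if all agents have the same total value.*

*Proof.* Start with empty lots, and process the objects outside $T$ that were not withdrawn, in any order. Give each object $o$ to an agent who minimizes $u_i(A_i)+v_{i,o}$. At the end, let $U=\max_iu_i(A_i)$.

If $U>0$, consider the last object $o$ given to an agent whose final utility is $U$. The greedy rule gives, for every $i$,
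$$U\le u_i(A_i)+v_{i,o}\le u_i(A_i)+v_{i,g_i}.$$
So a fraction of $g_i$ raises agent $i$ to utility exactly $U$. If $U=0$, the utilities are already equal.

Give what is left of each $o\in T$ to an agent who values it at $0$, if there is one. Otherwise divide it in proportion to the numbers $1/v_{i,o}$. The utilities stay equal. Lemma 2, applied to $T$ alone, bounds the number of sharings.

For the lower bound, let $m=n$ and let agent $i$ rank object $i$ first. Fix $k$. Let agent $k$ value object $k$ at $n$ and the rest at $0$, and let the other agents value every object at $1$. If agent $k$ holds all of object $k$, she has utility $n$ and the others have at most $n-1$. If another agent holds all of it, that agent has positive utility and agent $k$ has none. So every EQ-sufficient set contains every $k$. ∎

**Theorem 3.** *If all agents have the same ranking, then the only CONS-sufficient set is $[m]$, even if all agents have the same total value.*

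*Proof.* Let the ranking be $1\succ\dots\succ m$. Object $1$ must be shared when it is the only valuable object. For $k\ge2$, let agent 1 spread a total value of $1$ evenly over the first $k$ objects, and let the others spread it evenly over the first $k-1$. Each bundle of a consensus allocation contains $k/n$ units of the first $k$ objects and $(k-1)/n$ units of the first $k-1$. Hence it contains exactly $1/n$ of object $k$. ∎

## 6. Envy-Freeness

**Theorem 4.** *For every $n\ge2$,*
$$\lfloor 5n/3\rfloor-2\le D^*_{EF}(n)\le\lfloor 5n/3\rfloor\qquad\text{and}\qquad\lfloor 3n/2\rfloor-2\le D_{EF}(n)\le\lfloor 5n/3\rfloor .$$

In particular, $n-1$ objects are not enough for any $n\ge4$.

### 6.1 Lower bounds

**Lemma 4.** *Suppose all agents rank a set $C$ of $n-2$ objects above all other objects. Then every EF-sufficient set contains $C$. It also contains every object that is the best object outside $C$ for two agents.*

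*Proof.* Let everyone value the objects of $C$ at $1$ and the rest at $0$. Every bundle of an EF allocation contains $(n-2)/n<1$ units of $C$, so all of $C$ is shared.

Now let $o$ be the best object outside $C$ for two agents, and raise their values for $o$ to $1$. Suppose an EF allocation gives all of $o$ to some agent $h$. One of the two agents, say $i$, differs from $h$, and she needs at least one unit of $C$. Every agent other than $h$ gets utility only from $C$ and does not envy $i$, so she too needs a unit of $C$. This requires $n-1>|C|$ units. ∎

*Proof of the lower bounds in Theorem 4.* Let all agents rank a set $C$ of $n-2$ objects first. The unspecified parts of the rankings are arbitrary.

For $D_{EF}$, form $\lfloor n/2\rfloor$ disjoint pairs of agents. Give each pair its own object, which both members rank immediately after $C$. Lemma 4 forces $n-2+\lfloor n/2\rfloor$ objects.

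For $D^*_{EF}$, form $\lfloor n/3\rfloor$ disjoint triples. If two agents are left over, treat them as a pair above. Give each triple its own objects $a,b,c$, which its members rank immediately after $C$ in the orders
$$a\succ b\succ c,\qquad b\succ c\succ a,\qquad c\succ a\succ b .$$
Let $T$ be robustly EF-sufficient, so that $C\subseteq T$. Suppose $T$ misses two objects of a triple; by symmetry, let them be $b$ and $c$. In the profile restricted to $T\cup\{c\}$, object $c$ is the best object outside $C$ for the second and third members. This contradicts Lemma 4. So $T$ contains two objects per triple, and the object of the leftover pair if there is one. Hence $|T|\ge n-2+\lfloor 2n/3\rfloor$. ∎

### 6.2 Subsidies depend only on second-highest values

The theorem of Brustle et al. (2020) bounds subsidies in terms of the highest value of an object. We need to know that the second-highest value is enough.

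**Lemma 5.** *Suppose each object is valued above $1$ by at most one agent. Then there are a partition $A_1,\dots,A_n$ of the objects and subsidies $p_1,\dots,p_n\in[0,1]$ with $u_i(A_i)+p_i\ge u_i(A_j)+p_j$ for all $i,j$.*

*Proof.* Add worthless objects until their total number is a positive multiple of $n$. In each round $k=1,2,\dots$, take a maximum-value matching of all agents to the remaining objects. Give agent $i$ her matched object $o_i^k$.

By linear programming duality, round $k$ has surpluses $\sigma_i^k\ge0$ and prices $\pi^k(o)\ge0$ such that $\sigma_i^k+\pi^k(o)\ge v_{i,o}$ for all agents $i$ and remaining objects $o$. Equality holds on matched pairs, and unmatched objects have price $0$.

Put $P_i=\sum_k\pi^k(o_i^k)\geq 0$, so that $\sum_k\sigma_i^k=u_i(A_i)-P_i$. Summing the dual constraints over the objects of $A_j$ gives
$$u_i(A_i)-P_i\ge u_i(A_j)-P_j. \tag{3}$$
Object $o_j^{k+1}$ is unmatched in round $k$, so $\sigma_i^k\ge v_{i,o_j^{k+1}}$. Summing over $k$ gives
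$$u_i(A_i)-P_i\ge u_i(A_j)-v_{i,o_j^1}. \tag{4}$$

Suppose $P_j>1$. Then (4) with $i=j$ shows that $v_{j,o_j^1}>1$. By the hypothesis, $v_{i,o_j^1}\le1$ for every $i\ne j$. Using (4) when $P_j>1$ and (3) otherwise, we get
$$u_i(A_i)-P_i\ge u_i(A_j)-\min\{P_j,1\}\qquad\text{for all } i\neq j.$$
So the subsidies $p_i=1-\min\{P_i,1\}$ have the required property. ∎

### 6.3 Paying the subsidies with shared objects

We need a substitute for money that works for all consistent valuations.

**Definition 2.** An *eating plan* assigns to each agent $i$ and time $\theta\in[0,1)$ an object $f_i(\theta)$, piecewise constant in $\theta$, which she eats at unit rate. We require that:

(a) at most one unit of each object is eaten in total;

(b) $f_i(\theta)\succeq_i f_j(\theta)$ for all $i,j$ and $\theta$.

Agent $i$ *covets* object $o$ if $o\succ_i f_i(\theta)$ for some $\theta$.

**Lemma 6.** *Fix an eating plan. If $T$ contains every eaten object and every object coveted by at least two agents, then $T$ is robustly EF-sufficient.*

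*Proof.* Withdraw any objects outside $T$. By Lemma 1, we may assume that all values are positive. Let $\mathbf x_i$ be the bundle eaten by $i$, and scale her values so that $u_i(\mathbf x_i)=1$. Condition (b) gives $u_i(\mathbf x_j)\le1$ for all $j$.

Agent $i$ eats one unit in total, so she values at most $1$ every object that she does not covet. Hence Lemma 5 applies to the objects outside $T$, and yields lots $A_i$ and subsidies $p_i\in[0,1]$. Define
$$\mathbf z_i=\mathbf 1_{A_i}+p_i\mathbf x_i+\frac1n\Big(\mathbf 1_T-\sum_jp_j\mathbf x_j\Big).$$
This is an allocation by (a), and it shares only objects of $T$. Its last term is the same for all agents, and
$$u_i(A_i)+u_i(p_i\mathbf x_i)=u_i(A_i)+p_i\ge u_i(A_j)+p_j\ge u_i(A_j)+u_i(p_j\mathbf x_j). \qquad ∎$$

For $m\ge n$, the simplest plan is *simultaneous eating*: each agent always eats her best object that is not yet exhausted. Here every coveted object is eaten. At most $n-1$ objects are exhausted before time $1$, and every other eaten object is the last object of some agent. So Lemma 6 already gives a set of size at most $2n-1$.

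This bound charges each agent for a whole last object, of which she may eat very little. Lemma 6 lets her skip objects that nobody else covets, so she can move down her ranking until she meets a partner. Ideally each last object would serve two agents. Odd cycles, like those of Section 6.1, prevent this, but two objects for every three agents can be achieved.

**Lemma 7.** *If $m>n$, then there are an eating plan and a set $T$ with $|T|\le5n/3$ that satisfy the hypothesis of Lemma 6.*

The difficulty is that skipping changes which objects run out, and this in turn changes who can be paired with whom. The proof, given in the Appendix, determines both at once by a fixed-point argument.

*Proof of the upper bounds in Theorem 4.* If $m\le n$, take $T=[m]$ and split all objects equally. Otherwise combine Lemmas 6 and 7. ∎

**Open problem 1.** Is $D_{EF}(n)=3n/2+O(1)$?

The allocation in Lemma 6 may share each object of $T$ among all agents, so it may have quadratically many sharings.

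**Open problem 2.** Can a set of $O(n)$ objects, chosen from the rankings, always support an EF allocation with $O(n)$ sharings?

## 7. Computing the Sets and the Allocations

**Theorem 5.** *In each case below, a robustly sufficient set can be computed from the rankings in polynomial time. Given rational valuations, so can a fair allocation that shares only objects of this set.*

*(a) For unbounded $n$: EQ with $n$ objects, PROP with $n$ objects, and EF with $2n-1$ objects.*

*(b) For fixed $n$: PROP with $n-1$ objects, and EF with $\lfloor5n/3\rfloor$ objects.*

*Proof.* We may assume that $m$ exceeds the allowed number of objects.

(a) The constructions of Theorem 2, and of Lemmas 5 and 6 with simultaneous eating, take polynomial time.

For PROP, let $T=\{g_1,\dots,g_n\}$. Maximize $\sum_iu_i(\mathbf x_i)$ over the partial allocations of $T$, subject to $u_i(\mathbf x_i)\ge v_{i,g_i}$ for all $i$. The dual solution gives weights $\lambda_i\ge1$ for which $\mathbf x$ maximizes $\sum_i\lambda_iu_i(\mathbf x_i)$ over all partial allocations of $T$. In particular, $\lambda_ju_j(\mathbf x_i)\le\lambda_iu_i(\mathbf x_i)$ for all $i,j$.

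Form lots by the matching rounds of Lemma 5, using the values $\lambda_iv_{i,o}$. Inequalities (3) and (4) do not use the hypothesis of that lemma. In the notation of Lemma 3, inequality (4) gives $e_{ij}\le v_{i,g_i}$, so (1) holds. Inequality (3) gives $\lambda_ie_{ij}+\lambda_je_{ji}\le0$. Hence, whenever $e_{ij}>0$,
$$\lambda_ju_j(\mathbf y_{ij})\le\lambda_ie_{ij}\le-\lambda_je_{ji}.$$
This is (2), and Step 2 of the proof of Lemma 3 produces the allocation.

(b) The minimum in Lemma 3 is found by solving $n!$ linear programs.

In the plan of Lemma 7, each object of $T$ has a closing time, and each agent eats her best open object of $T$. Enumerate $T$, the nonempty set $Q\subseteq T$ of objects that close at time $1$, and the order of the closing times. Keep the choices in which each object outside $T$ is ranked above all of $Q$ by at most one agent. For each such choice the amounts eaten are linear in the closing times, so condition (a) of Definition 2 is a linear program. The construction in the Appendix shows that one of these programs is feasible. Now apply Lemma 6. ∎

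**Open problem 3.** Can the bounds in Theorem 5(b) be attained in polynomial time when $n$ is part of the input?

## 8. Conclusion

When the valuations are known, proportionality, equitability and envy-freeness all require $n-1$ shared objects in the worst case. Choosing the objects from rankings separates the three notions, but a linear number still suffices for each. For proportionality and equitability, the executor only has to let the heirs pick once.

Beyond the open problems above, question (\*) can be asked for chores and for agents with different entitlements.

## Appendix. Proof of Lemma 7

The plan has two periods, of lengths $2/3$ and $1/3$.

### A.1 The first period

Run simultaneous eating for time $2/3$. Let $R$ be the set of objects that are not exhausted, and let $\kappa_o\in(0,1]$ be the amount of $o\in R$ that is left. Then
$$\sum_{o\in R}\kappa_o=m-2n/3>n/3. \tag{5}$$
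Call $o\in R$ *started* if $\kappa_o<1$, and *fresh* otherwise. A started object is the best object in $R$ for any agent who began eating it.

In Sections A.2–A.4, all objects belong to $R$. Times in the second period are measured from its start.

### A.2 A fixed point

There are three kinds of variables. Each object has a *closing time* $t_o\in[0,1/3]$ and a *cap* $c_o\in[0,1]$. Each agent has a *position* $\tau_i\in[0,2|R|]$ along her ranking.

If $o$ is the $k$-th object of $R$ in the ranking of $i$, put
$$a_{io}=\min\{2,(\tau_i-2(k-1))^+\},\qquad r_{io}=\min\{a_{io},1\},\qquad b_{io}=(a_{io}-1)^+ .$$
Agent $i$ *reaches* $o$ if $a_{io}>0$. She *passes* it if $a_{io}=2$, and *stops at* it if $0<a_{io}<2$. If she reaches $o$, then she passes every object that she prefers to $o$. So she stops at no more than one object.

Let $d_{io}=\max\{t_{o'}:o'\succ_io\}$, with $d_{io}=0$ if $o$ is her best object. By telescoping,
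$$\sum_{o'\succ_io}(t_{o'}-d_{io'})^+=d_{io}\qquad\text{and}\qquad\sum_{o'\in R}(t_{o'}-d_{io'})^+\le\tfrac13. \tag{6}$$
Define the *load* of $o$, and the load that it would have if it stayed open to the end:
$$\ell_o=\sum_ir_{io}(t_o-d_{io})^+,\qquad L_o=\sum_ir_{io}\big(\tfrac13-d_{io}\big).$$
Finally, define the weights
$$w_{io}=\begin{cases}\min\{c_o,\ b_{io}\}&\text{if $o$ is started},\\ \min\{c_o,\ b_{io},\ \max_{j\ne i}b_{jo}\}&\text{if $o$ is fresh},\end{cases}\qquad W_i=\sum_ow_{io}.$$
Agent $i$ *uses* $o$ if $w_{io}>0$. This implies $c_o>0$ and $a_{io}>1$, and hence $r_{io}=1$.

Consider the map that adds the following drift to each variable, and then truncates the result to that variable's interval:
$$t_o:\ \min\{L_o-\kappa_o,\ \kappa_o-\ell_o\},\qquad c_o:\ (\kappa_o-\ell_o)+(\kappa_o-L_o),\qquad \tau_i:\ \tfrac12-W_i .$$
This is a continuous map from a box to itself, so by Brouwer's theorem it has a fixed point. Fix one. There, a variable with positive drift is at the top of its interval, and a variable with negative drift is $0$. Call $o$ *full* if $\ell_o=\kappa_o$.

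**Claim.**

(i) $\ell_o\le\kappa_o$ for every $o$.

(ii) If $o$ is not full, then $L_o\le\kappa_o$ and $c_o=1$. If in addition $t_o>0$, then $L_o=\kappa_o$.

(iii) If $c_o>0$, then $L_o\le\kappa_o$.

(iv) An object that is not full is passed by at most one agent, and by none if it is started.

(v) $W_i=1/2$ for every $i$.

*Proof.* (i) Otherwise $t_o$ has negative drift, so $t_o=0$ and $\ell_o=0$, a contradiction.

(ii) If $L_o>\kappa_o$, then $t_o$ has positive drift. So $t_o=1/3$ and $\ell_o=L_o>\kappa_o$, contradicting (i). Thus $L_o\le\kappa_o$, and $c_o$ has positive drift. If $L_o<\kappa_o$, then $t_o$ has negative drift, so $t_o=0$.

(iii) If $L_o>\kappa_o$, then $o$ is full by (ii), so $c_o$ has negative drift.

(iv) If $W_i>1/2$, then $\tau_i=0$ and so $W_i=0$, a contradiction. Hence $W_i\le1/2$ for all $i$. Since $c_o=1$ by (ii), a violation of (iv) would give some agent weight $1$ on $o$.

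(v) By (6) we have $\sum_o\ell_o\le n/3$, so by (5) some object is not full. By (iv), at most one agent is at position $2|R|$. Every other agent $j$ has non-positive drift, so $W_j=1/2$; there is such an agent because $n\ge2$. An agent $i$ at position $2|R|$ has $b_{io}=1$ for all $o$. Then $w_{io}\ge w_{jo}$ for all $o$, so $W_i=1/2$ as well. ∎

### A.3 Pending objects and their keepers

Call an object *pending* if it is not full, and it is started or has $t_o>0$. We give each pending object $o$ a *keeper*, who stops at it.

- **If $o$ is started,** choose an agent whose best object in $R$ is $o$. By (iv) she does not pass $o$, so she reaches no other object. By (v), she uses $o$.
- **If $o$ is fresh,** then $L_o=1$ by (ii). At most one agent passes $o$, and she contributes at most $1/3$ to $L_o$. Therefore
$$\sum_{i\text{ stops at }o}r_{io}\big(\tfrac13-d_{io}\big)\ge\tfrac23. \tag{7}$$
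Among the agents who stop at $o$, choose one with the largest $a_{io}$.

Different pending objects have different keepers, since no agent stops at two objects.

### A.4 Pairing the remaining agents

Let $B$ be the set of agents who are not keepers and use no started object. Call two distinct agents *adjacent* if they use a common fresh object. For $X\subseteq B$, let $\Gamma(X)$ be the set of agents adjacent to some member of $X$. For every fresh $o$,
$$\sum_{i\in X}w_{io}\le\sum_{j\in\Gamma(X)}w_{jo}.$$
Indeed, if two or more members of $X$ use $o$, then they all lie in $\Gamma(X)$. If exactly one member $i$ uses $o$, take $j\ne i$ with the largest $b_{jo}$. Then $w_{jo}\ge w_{io}>0$, and $j\in\Gamma(X)$.

Summing over the fresh objects and using (v) gives $|X|\le|\Gamma(X)|$. By Hall's theorem there is an injection $\varphi:B\to[n]$ with $\varphi(i)$ adjacent to $i$.

The arcs $i\to\varphi(i)$ form disjoint directed paths and cycles, each with at least two agents. An agent outside $B$ can appear only at the end of a path. Delete one arc from each cycle, and cut all paths into subpaths of two or three agents, called *groups*. A keeper can only be the last member of a group.

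For each arc inside a group, select a fresh object used by both of its ends. There is one exception: in a group of three that ends with a keeper, select nothing for the last arc. Every agent in $B$ uses a selected object.

Now assign to each agent $i$ an object $q_i$:

- if $i$ is a keeper, her pending object;
- if $i\in B$, a selected object that she uses;
- otherwise, a started object that she uses.

In all cases $i$ reaches $q_i$. Let $T$ consist of the objects exhausted in the first period, together with the full, the pending and the selected objects. Then $T$ contains every started object, every object with $t_o>0$, and every $q_i$.

### A.5 The second period

Keep $q_1,\dots,q_n$ open throughout the second period, and close every other $o\in R$ at time $t_o$. Each agent eats her best open object. Condition (b) of Definition 2 holds in both periods, and only objects of $T$ are eaten.

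*No object is overeaten.* Agent $i$ eats nothing that she ranks below $q_i$. So if she eats $o$, then she passes $o$ or has $q_i=o$. Closing times were only raised, so she does not begin eating $o$ before time $d_{io}$.

If $o\notin\{q_1,\dots,q_n\}$, then all its eaters pass it, and they eat at most $\ell_o\le\kappa_o$.

Now let $o\in\{q_1,\dots,q_n\}$. It is used or pending, so $L_o\le\kappa_o$ by (iii) or (ii). If all its eaters have $r_{io}=1$, they eat at most $L_o$.

Otherwise, some eater has $a_{io}<1$. She neither passes nor uses $o$, so $o$ is a fresh pending object and she is its keeper. By the choice of the keeper, nobody who stops at $o$ uses it. Every other eater therefore passes $o$, and by (iv) there is at most one such agent. So $o$ has at most two eaters, who eat at most $2/3<1=\kappa_o$.

*Objects outside $T$ are coveted at most once.* An object $o\notin T$ lies in $R$, so nobody prefers it to what she eats in the first period. Hence an agent $i$ who covets $o$ has $o\succ_iq_i$, and so passes $o$. Since $o$ is not full, (iv) allows at most one such agent.

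### A.6 The size of $T$

Give each agent three budgets, of sizes $2/3$, $1/3$ and $2/3$. We pay at least $1$ to each object of $T$.

*First budget.* Each agent pays each object the amount of it that she ate in the first period. Exhausted objects receive $1$, and each $o\in R$ receives $1-\kappa_o$.

*Second budget.* Agent $i$ pays $(t_o-d_{io})^+$ to each object that she passes, and $r_{io}(\frac13-d_{io})$ to the object at which she stops, if any. By (6), this costs her at most $1/3$. A full object receives at least $\ell_o=\kappa_o$, and is now paid for. A started pending object receives $1/3$ from its keeper. A fresh pending object receives at least $2/3$, by (7).

*Third budget.* The keeper of a started object pays it $2/3$. She uses no fresh object, so she belongs to no group. The keeper of a fresh object pays it $1/3$ and retains $1/3$. All pending objects are now paid for.

It remains to pay for the selected objects. A group with a keeper has one selected object and at least $2/3+1/3=1$ to spend. A group without a keeper has $4/3$ for one object, or $2$ for two objects.

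Hence $|T|\le n\,(2/3+1/3+2/3)=5n/3$. ∎

## References

Aharoni R, Fleiner T (2003) On a lemma of Scarf. *Journal of Combinatorial Theory, Series B* 87.

Aziz H, Elkind E, Faliszewski P, Lackner M, Skowron P (2017) The Condorcet principle for multiwinner elections: From shortlisting to proportionality. *IJCAI*.

Aziz H, Gaspers S, Mackenzie S, Walsh T (2015) Fair assignment of indivisible objects under ordinal preferences. *Artificial Intelligence* 227.

Bei X, Li Z, Liu J, Liu S, Lu X (2021) Fair division of mixed divisible and indivisible goods. *Artificial Intelligence* 293.

Bismuth S, Bliznets I, Segal-Halevi E (2024) Fair division with bounded sharing: Binary and non-degenerate valuations. *SAGT*. Extended version: arXiv:1912.00459.

Bismuth S, Makarov V, Segal-Halevi E, Shapira D (2022) Uniform machines scheduling with bounded splittable jobs. arXiv:2204.11753.

Bogomolnaia A, Moulin H (2001) A new solution to the random assignment problem. *Journal of Economic Theory* 100.

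Brams SJ, Taylor AD (1996) *Fair Division: From Cake-Cutting to Dispute Resolution*. Cambridge University Press.

Brustle J, Dippel J, Narayan VV, Suzuki M, Vetta A (2020) One dollar each eliminates envy. *EC*. arXiv:1912.02797.

Goldberg PW, Hollender A, Igarashi A, Manurangsi P, Suksompong W (2022) Consensus halving for sets of items. *Mathematics of Operations Research* 47.

Halpern D, Shah N (2019) Fair division with subsidy. *SAGT*.

Hosseini H, Sikdar S, Vaish R, Wang J, Xia L (2020) Fair division through information withholding. *AAAI*. arXiv:1907.02583.

Luan R, Li M, Bei X (2026) Fair division with convertible resources. arXiv:2612.18418.

Sandomirskiy F, Segal-Halevi E (2022) Efficient fair division with minimal sharing. *Operations Research* 70. arXiv:1908.01669.

Tan JJM (1991) A necessary and sufficient condition for the existence of a complete stable matching. *Journal of Algorithms* 12.

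Wilson SJ (1998) Fair division using linear programming. Unpublished manuscript, as cited by Bismuth et al. (2024).
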